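# Spectral and graphon thresholds of SIS epidemics under multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how state-dependent noise changes the threshold of SIS epidemics over networks. Each node is a subpopulation with net recovery rate $\delta>0$, perturbed by an independent multiplicative white noise of intensity $\sigma$ in the Stratonovich sense. We derive an explicit stability condition that involves the network only through its largest adjacency eigenvalue $\lambda_1$, and we prove that it is the best such condition for directed networks with $\lambda_1>1$. For fixed $\delta$ and $\sigma$, the threshold of every strongly connected network is $\lambda_1^{-\max\{1,\sigma^2/(2\delta)\}+o(1)}$ as $\lambda_1\to\infty$. The classical law $1/\lambda_1$ therefore fails when $\sigma^2>2\delta$. In that regime we find the exact asymptotics of the threshold for all dense undirected graphs, and for graphs with $N$ nodes and degrees of order $N^\gamma$, $0<\gamma<1$, sampled from a piecewise Lipschitz graphon that is bounded away from zero.

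## I. Introduction

The contacts in a large population are seldom known in full, so one would like to predict an epidemic from a few features of the network. For the deterministic Susceptible-Infected-Susceptible (SIS) model, a single feature is enough. With infection rate $\beta$, recovery rate $\delta$ and adjacency matrix $A$, the epidemic threshold is $\beta=\delta/\lambda_1(A)$ [2]. Graphons, the limit objects of dense graphs, give access to this eigenvalue without knowledge of the edges [3], [4]. They also describe the large-population limit of the epidemic [5].

Vizuete, Frasca and Garin [1] asked whether spectral information also governs the response to noise. They added noise to the linearized model, measured its effect by a mean-square index, and approximated this index through the graphon. They also pointed out a difficulty. Additive noise produces negative states, whereas the state-dependent noise of [6] preserves stability and makes the index vanish.

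We consider a state-dependent noise that does affect stability: independent fluctuations of transmission inside each subpopulation. For one population this is the model of [7]. A network model with noisy infection rates is studied in [8]. In related ecological models, the sign of a Lyapunov exponent decides persistence, and coupled patches can persist even if each would die out alone [9]–[11]. The difficulty is to find where this exponent changes sign on a large network.

The linearized system is the parabolic Anderson model. Its exponent is known asymptotically on lattices [12], [13], and versions on trees and complete graphs have been analyzed in physics [14]–[17]. These works do not give the threshold of a general network or of a graphon sample.

Let $\beta_c$ be the threshold under noise of intensity $\sigma$, and put $\theta=2\delta/\sigma^2$. Our first result is that every strongly connected network satisfies

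$$
\beta_c\ \ge\ \sigma^2\sup_{0<p\le1,\ p<\theta}\left[\frac{\Gamma(\frac{\theta+p}{2})}{\lambda_1(A)\,\Gamma(\frac{\theta-p}{2})}\right]^{1/p}.
$$

For $\lambda_1(A)>1$, this bound cannot be improved over directed networks. A converse, also valid for every such network, shows that for $\theta<1$ the threshold has order $\lambda_1(A)^{-1/\theta}$ up to a power of $\log\lambda_1(A)$. For $\theta<1$ and dense undirected graphs converging to a nonzero graphon $W$, we obtain the exact asymptotics

$$
\beta_c\sim\sigma^2\left[\frac{\Gamma(1+\theta)}{\lambda_1(T_W)\,N\log\log N}\right]^{1/\theta}.
$$

For samples with degrees of order $N^\gamma$ from a piecewise Lipschitz graphon bounded away from zero, $\log\log N$ is replaced by an explicit multiple of $\log N$.

The general bound combines the comparison of polymers with trees [14], [18] and exact results on the O'Connell–Yor polymer [19], [20]. The graphon results require controlling the competition between outbreaks in a finite network. This effect is akin to the cutoff corrections for fronts found in [21], [22].

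We first collect facts on graphons and noisy linear systems (Section II). We then study the epidemic on arbitrary networks (Section III) and on networks described by graphons (Section IV). We close with an example (Section V) and open questions (Section VI).

## II. Graphons and Noisy Linear Systems

This section fixes the notation and gives four lemmas used throughout.

### A. Graphs and Graphons

A graph has nodes $1,\dots,N$ and no loops. We set $a_{ij}=1$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. The graph is *undirected* if $A=[a_{ij}]$ is symmetric. We write $\lambda=\lambda_1(A)$ for the spectral radius and always assume $\lambda\ge1$. For nonnegative vectors and matrices, $\|\cdot\|$ is the sum of the entries. We put $\ell=\log N$.

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Let $\lambda_1(T_W)$ be the largest eigenvalue of the integral operator with kernel $W$. If undirected graphs converge to $W$ in cut distance, then $\lambda/N\to\lambda_1(T_W)$ [3]. A graphon is *piecewise Lipschitz* if $[0,1]$ splits into finitely many intervals such that $W$ is Lipschitz on each product of two of them.

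**Definition 1 (Sampled graph).** Let $0<\gamma\le1$. An undirected graph is *sampled from $W$ with exponent $\gamma$* if the pairs $i<j$ are joined independently with probabilities $N^{\gamma-1}W(i/N,j/N)$.

### B. The Lyapunov Exponent

Let $B_1,\dots,B_N$ be independent standard Brownian motions. For $\beta,\delta,\sigma>0$, consider the Stratonovich system

$$
dy_i=\big(\beta(Ay)_i-\delta y_i\big)dt+\sigma y_i\circ dB_i,\qquad \theta:=\frac{2\delta}{\sigma^2}. \tag{1}
$$

A change of time turns $(\beta,\delta,\sigma)$ into $(\beta/\sigma^2,\theta/2,1)$. **In the rest of this section and in all proofs, $\sigma=1$.**

Put $X_i(t)=B_i(t)-\theta t/2$ and $\omega=\theta^2/2$. Then $\mathbb E e^{pX_i(t)}=e^{p(p-\theta)t/2}$, so $e^{\theta X_i}$ is a martingale. Weighting the probability by this martingale changes the drift of $\theta X_i$ from $-\omega$ to $\omega$.

The fundamental matrix of (1) is

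$$
Z_{ij}(t)=\sum_{n\ge0}\beta^n\sum_{j=k_0\to\cdots\to k_n=i}\ \int_{0<s_1<\cdots<s_n<t}e^{\sum_{m=0}^n(X_{k_m}(s_{m+1})-X_{k_m}(s_m))}\,ds, \tag{2}
$$

where the inner sum is over walks, $s_0=0$ and $s_{n+1}=t$. By the subadditive ergodic theorem,

$$
\Lambda:=\lim_{t\to\infty}\tfrac1t\log\|Z(t)\|=\inf_{t>0}\tfrac1t\mathbb E\log\|Z(t)\|
$$

almost surely and in mean. By (2), $\Lambda$ is nondecreasing in $A$ and $\beta$, and convex in $\log\beta$. Jensen's inequality gives $\Lambda\ge\beta\lambda-\delta$, and the proof of Theorem 1 shows that $\Lambda<0$ for small $\beta$. Hence $\Lambda$ has a unique zero $\beta_c=\beta_c(G)$, and $\beta_c\le\delta/\lambda$.

**Lemma 1 (Finite-time tests).** *Let $t>0$.*

*(a) We have $t\Lambda\ge\max_j\mathbb E\log Z_{jj}(t)$ and $t\Lambda\ge\min_j\mathbb E\log\sum_iZ_{ij}(t)$.*

*(b) If $\mathbb P(\log\|Z(t)\|\le-2\sqrt t)\ge1/2$, then $\Lambda<0$.*

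*(c) If $G$ is undirected and $\mathbb P(\log\|Z(t)\|\ge2\ell+3\sqrt{t\ell})\ge1/2$, then $\Lambda>0$.*

*Proof.* The matrix $Z(nt)$ is a product of $n$ independent copies of $Z(t)$. Diagonal entries are supermultiplicative, which gives the first bound in (a). For the second, $\|Z'Z\|/\|Z\|$ is a convex combination of the column sums of $Z'$, and Jensen's inequality applies.

By (2), the logarithm of any nonzero sum of entries of $Z(t)$ is $\sqrt t$-Lipschitz in the Cameron–Martin norm. It therefore deviates from its mean by $a$ in a given direction with probability at most $e^{-a^2/(2t)}$. In case (b), this forces $\mathbb E\log\|Z(t)\|<0$.

In case (c), time reversal shows that $Z(t)^T$ has the law of $Z(t)$. Hence $2\mathbb E\log Z_{ij}(t)\le\mathbb E\log Z_{jj}(2t)\le2t\Lambda$. If $\Lambda\le0$, a union bound over the entries shows that the probability in (c) is at most $N^2N^{-9/2}<1/2$. ∎

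**Lemma 2 (Decoupling).** *Let $S$ be a sum of terms of (2), possibly integrated over $t$. Obtain $S'$ by replacing $X_{k_m}$ with $X^{(m)}_{k_m}$, where the $X^{(m)}_k$ are independent copies of $X_1$. Then $\mathbb ES^p\le\mathbb E(S')^p$ for $0<p\le1$.*

*Proof.* We use Kahane's inequality [23]. For a centered Gaussian field $H$ and a finite measure $\nu$, it states that $\mathbb E(\int e^{H-\mathbb EH^2/2}d\nu)^p$ does not decrease when the covariance of $H$ is decreased pointwise.

Here the covariance of two paths is the time they spend at the same node. The replacement can only decrease it, and leaves the variances unchanged. Infinite time horizons follow by monotone convergence. ∎

### C. Moments Along a Walk

After decoupling, a walk of length $n$ contributes $\beta^n$ times a copy of the O'Connell–Yor partition function

$$
O_n(t)=\int_{0<s_1<\cdots<s_n<t}e^{\sum_{m=0}^n(X_m(s_{m+1})-X_m(s_m))}\,ds, \tag{3}
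$$

where $X_0,\dots,X_n$ are independent.

**Lemma 3 (Moments).** *For all $p,\mu,t,\tau>0$,*

$$
\mathbb EO_n(t)^p\le e^{pt(\mu+\frac{p-\theta}2)}\left(\frac{\Gamma(\mu)}{\Gamma(\mu+p)}\right)^n, \tag{4}
$$

$$
L_\tau(p):=\lim_{n\to\infty}\frac{\log\mathbb EO_n(n\tau)^p}{n}=\min_{\mu>0}\Big\{p\tau\big(\mu+\tfrac{p-\theta}2\big)+\log\frac{\Gamma(\mu)}{\Gamma(\mu+p)}\Big\}. \tag{5}
$$

*Proof.* Formula (5) is Janjigian's formula for the positive moment exponents [20], with the drift $-\theta/2$ included.

For (4), we use a change of measure of the kind found in [25]. Take two-sided Brownian motions and set

$$
z_0(t)=e^{B_0(t)+(\mu+p)t},\qquad z_k(t)=\int_{-\infty}^tz_{k-1}(s)e^{B_k(t)-B_k(s)}ds .
$$

By the Burke property [19], [24], for fixed $t$ the ratios $z_{k-1}(t)/z_k(t)$ are independent Gamma variables of shape $\mu+p$. Thus

$$
\mathbb E[z_0(t)^{-p}z_n(t)^p]=\big(\Gamma(\mu)/\Gamma(\mu+p)\big)^n .
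$$

The weight $z_0(t)^{-p}$ has mean $e^{-pt(\mu+p/2)}$, and it changes the drift of $\log z_0$ on $[0,t]$ to $\mu>0$. Under the weighted law, restricting the integrals defining $z_n(t)$ to positive times shows that $z_n(t)$ dominates a copy of $e^{\theta t/2}O_n(t)$. This gives (4). ∎

**Lemma 4 (One transmission).** *Let $\theta<1$ and $Y_T=\mathbb E[O_1(T)^\theta\mid X_0]$. As $T\to\infty$,*

$$
\mathbb EY_T\sim\frac{2\omega T}{\Gamma(1+\theta)}. \tag{6}
$$

*If $Y$ is either $Y_T$ or $O_1(T)^\theta$, then $\mathbb E[Y;\,Y>e^{(1+2\eta)\omega T}]\to0$ for each $\eta>0$.*

*Proof.* Weighting by $e^{\theta X_1(T)}$ gives $\mathbb EY_T=\mathbb EI_T^\theta$, where $I_T=\int_0^Te^{\sqrt2B(s)-\theta s}ds$. By time reversal, $I_T$ has the law of $R_T$, where $dR=(1-\theta R)dt+\sqrt2R\circ dB$ and $R_0=0$. Itô's formula then yields

$$
\mathbb EI_T^\theta=\theta\int_0^T\mathbb EI_s^{\theta-1}ds .
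$$

By Dufresne's identity [26], $1/I_\infty$ is a Gamma variable of shape $\theta$. Hence $\mathbb EI_s^{\theta-1}$ decreases to $1/\Gamma(\theta)$, and (6) follows.

Jensen's inequality and (4) with $\mu=1/T$ give $\mathbb EY^{1+\eta}\le CTe^{\eta(1+\eta)\omega T}$. The truncated expectation is therefore at most $CTe^{-\eta^2\omega T}$. ∎

## III. SIS Epidemics

Let $x_i\in[0,1]$ be the infected fraction of subpopulation $i$. We consider

$$
dx_i=\Big(\alpha(x_i)+\beta(1-x_i)\sum_ja_{ij}x_j\Big)dt+\sigma x_i(1-x_i)\circ dB_i, \tag{7}
$$

where $\alpha$ is smooth, $\alpha(0)=0$, $\alpha'(0)=-\delta<0$ and $\alpha(1)<0$. The cube $[0,1]^N$ is invariant, and the linearization at the origin is (1).

The basic case is $\alpha(x)=-\delta x$. The Itô model of [7],

$$
dx=\big(b_0x(1-x)-\delta_0x\big)dt+\sigma x(1-x)\,dB,
$$

gives local dynamics of this form with $\delta=\delta_0-b_0+\sigma^2/2$. There, $0<\theta<1$ means $\delta_0<b_0<\delta_0+\sigma^2/2$. In this range an isolated subpopulation would be endemic without noise, and the noise clears the infection.

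### A. Stability and the Noise Index

Following [1], define $J_G^{\rm noise}=\limsup_{t\to\infty}N^{-1}\mathbb E\|x(t)\|_2^2$. The next result shows that $\beta_c$ is the threshold of the nonlinear model. Its proof is a standard argument of stochastic persistence theory (compare [10]).

**Proposition 1 (Threshold of the nonlinear model).** *Let $G$ be strongly connected and $x(0)\ne0$. If $\beta<\beta_c$, then $x(t)\to0$ almost surely and $J_G^{\rm noise}=0$. If $\beta>\beta_c$, then $\sup_t\mathbb E\|x(t)\|^{-\eta}<\infty$ for some $\eta>0$, and hence $J_G^{\rm noise}>0$.*

*Proof.* The process $\log\|x(t)\|$ has bounded drift and diffusion coefficients. Its increments over a fixed time thus have exponential moments that are bounded uniformly in $x=x(0)$.

By Gronwall's lemma, $(x(t)-Z(t)x)/\|x\|\to0$ in probability as $x\to0$. All entries of $Z(1)$ are positive with integrable logarithms, so $t^{-1}\mathbb E\log(\|Z(t)x\|/\|x\|)\to\Lambda$ uniformly in $x$. Expanding $\|x(t)\|^s$ to second order in $s$, we find $t,r>0$, $\varrho<1$, and a small $s$ of sign opposite to $\Lambda$, such that

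$$
\mathbb E\|x(t)\|^s\le\varrho\|x\|^s\qquad\text{for }0<\|x\|\le r .
$$

If $\Lambda>0$, then $s<0$ and $\mathbb E\|x(t)\|^s\le\varrho\|x\|^s+C$ for all $x\neq0$. Iterating proves the second claim.

If $\Lambda<0$, then $\varrho^{-n}\|x(nt)\|^s$ is a supermartingale until $\|x(nt)\|$ exceeds $r$. From a smaller neighborhood of the origin, $x(t)\to0$ with probability at least $1/2$.

Replacing each $dB_i$ by $-K\,dt$, with $K$ large, steers every state into that neighborhood in bounded time. The support theorem and compactness now bound the probability of convergence from below, uniformly in $x$. Lévy's zero-one law shows that it equals one. ∎

### B. The Optimal Spectral Condition

For $\theta<1$, even the mean of (1) grows exponentially for every $\beta$. A stability condition must therefore use lower moments. Define

$$
\beta_*(\lambda)=\sigma^2\sup_{0<p\le1,\ p<\theta}\beta_p(\lambda),\qquad \beta_p(\lambda)=\left[\frac{\Gamma(\frac{\theta+p}{2})}{\lambda\,\Gamma(\frac{\theta-p}{2})}\right]^{1/p}. \tag{8}
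$$

**Theorem 1 (Optimal spectral condition).** *Let $\delta,\sigma>0$.*

*(a) Every graph satisfies $\beta_c(G)\ge\beta_*(\lambda_1(A))$.*

*(b) For each real $\lambda>1$, the infimum of $\beta_c(G)$ over strongly connected directed graphs with $\lambda_1(A)\le\lambda$ equals $\beta_*(\lambda)$.*

*(c) Fix $d\ge3$. Along undirected $d$-regular graphs whose girth tends to infinity, $\limsup\beta_c(G)\le\beta_*(d-1)$.*

*Proof.* Suppose $\beta<\beta_p(\lambda)$ for an admissible $p$. Choose $\mu$ slightly below $(\theta-p)/2$ such that $\lambda\beta^p\Gamma(\mu)/\Gamma(\mu+p)<1$. Subadditivity of $z\mapsto z^p$ and Lemmas 2 and 3 give

$$
\mathbb E\|Z(t)\|^p\le e^{pt(\mu+\frac{p-\theta}2)}\sum_{n\ge0}\|A^n\|\left(\frac{\beta^p\Gamma(\mu)}{\Gamma(\mu+p)}\right)^n .
$$

The series converges and the exponent is negative. Thus $\Lambda<0$, which proves (a).

Now fix $\lambda>1$ and $\beta>\beta_*(\lambda)$. The supremum in (8) is attained at some $p_*$, because $\beta_p\to0$ as $p\to0$ or $p\to\theta$. The expression minimized in (5) is convex in $\mu$. We can therefore choose $\tau>0$ so that, for $p=p_*$, its minimizer is $(\theta-p_*)/2$. Set

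$$
h(p)=\log\beta+\frac{\log\lambda+L_\tau(p)}p .
$$

By (5), $h(p)\le\log(\beta/\beta_p)$ for $0<p<\theta$, with equality at $p_*$. Since $L_\tau$ is convex, $h$ is convex in $1/p$. It thus has the same derivative at $p_*$ as its smooth upper bound. That bound is minimized at $p_*$ among admissible $p$, so

$$
\min_{0<p\le1}h(p)=\log(\beta/\beta_*(\lambda))>0 .
$$

Let $b=\lfloor\lambda^n\rfloor$. We claim that, for large $n$,

$$
m_n:=\inf_{0<p\le1}\tfrac1p\log\big(b\,\beta^{np}\,\mathbb EO_n(n\tau)^p\big)>0. \tag{9}
$$

On compact subsets of $(0,1]$, the convergence in (5) is uniform by convexity. For small $p$, the term $p^{-1}\log b$ dominates, since $p^{-1}\log\mathbb EO_n(n\tau)^p\ge\mathbb E\log O_n(n\tau)\ge-Cn$ by Jensen's inequality. This proves the claim. Fix such an $n$.

Consider a directed tree made of $M$ generations of blocks, in which the root of each block has $b$ descendants $n$ levels below it. In (2), keep the paths that start at the root and cross one block in each period of length $n\tau$. Their total weight $S_M$ is a multiplicative cascade. The weight vectors of distinct blocks are independent and identically distributed, and each weight has the law of $\beta^nO_n(n\tau)$.

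For a cascade with positive weights $(w_1,\dots,w_b)$ having moments of all orders, the free energy theorem [18] states that

$$
\tfrac1M\log S_M\to\inf_{0<p\le1}\tfrac1p\log\mathbb E\sum_iw_i^p\qquad\text{almost surely.}
$$

Here the limit is $m_n$. Gaussian concentration then gives $\mathbb E\log S_M\to\infty$.

For (b), let each block consist of $b$ paths that share only their first node, and join every leaf to the root $o$. The resulting graph is strongly connected, with spectral radius $b^{M/(nM+1)}\le\lambda$. Jensen's inequality gives

$$
\mathbb E\log Z_{oo}(Mn\tau+1)\ge\mathbb E\log S_M+\log\beta-\theta/2,
$$

which is positive for large $M$. Lemma 1(a) yields $\beta_c<\beta$. The matching lower bound follows from (a), since $\beta_*$ is nonincreasing.

For (c), take $\lambda=d-1$. If the girth exceeds $2nM$, every node is the root of a $(d-1)$-ary tree of depth $nM$. The second bound of Lemma 1(a) applies. ∎

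### C. A Converse for Every Network

Strong noise lowers the threshold on every network of large spectral radius, whether or not it resembles a tree.

**Theorem 2 (Universal upper bound).** *If $\theta<1$, every graph satisfies $\beta_c\le9\sigma^2(8/\lambda)^{1/\theta}$.*

*Proof.* Let $v\ge0$ be a nonzero vector with $v^TA=\lambda v^T$, and start (1) from $y=\mathbf 1$. For $0<p<1$, set

$$
u_i=v_iy_i^p,\quad V=\sum_iu_i,\quad \pi_i=\frac{u_i}V,\quad Q=\sum_i\pi_i^2,\quad \mathcal I=\frac1V\sum_iv_iy_i^{p-1}(Ay)_i .
$$

Hölder's inequality gives $\lambda v_j=\sum_ia_{ij}v_i\le(\sum_ia_{ij}v_iy_i^{p-1})^pV^{1-p}$. Consequently,

$$
\mathcal I\ge\lambda^{1/p}\sum_j\pi_j^{1/p}. \tag{10}
$$

Take $p=\theta$. In Itô form, $du_i=\theta\beta v_iy_i^{\theta-1}(Ay)_i\,dt+\theta u_i\,dB_i$. Let $H=V^2+3\sum_iu_i^2$, so that $H\le4V^2$. By (10), the drift of $\log H$ is at least

$$
\sum_i\left\{\frac\theta2\beta\lambda^{1/\theta}\pi_i^{1/\theta}+\theta^2\pi_i^2\left[\frac4{1+3Q}-\frac{2(1+3\pi_i)^2}{(1+3Q)^2}\right]\right\}.
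$$

The square bracket is nonnegative when $\pi_i\le1/8$. It is always at least $-9/2$, because $1+3\pi_i\le\frac32(1+3\pi_i^2)$.

If $\beta\lambda^{1/\theta}\ge9\cdot8^{1/\theta}$, the drift is therefore at least a positive multiple of $\sum_i\pi_i^{1/\theta}\ge N^{1-1/\theta}$. The martingale part of $\log H$ has bounded coefficients, and $H\le C\|y\|^{2\theta}$. Hence $\Lambda>0$. ∎

**Remark 1 (The exponent of the threshold).** Fix $\theta$ and let $\lambda\to\infty$. If $\theta>1$, the optimum in (8) is eventually $p=1$, and $\beta_*=(\delta-\sigma^2/2)/\lambda$. If $\theta\le1$, the relation $\Gamma(z)\sim1/z$ at zero gives $\theta-p_*\sim\theta/\log\lambda$ and

$$
\left(\frac{\beta_*}{\sigma^2}\right)^\theta\sim\frac{\Gamma(1+\theta)}{2e\,\lambda\log\lambda}.
$$

In particular, Theorem 1(c) shows that the condition is asymptotically optimal for undirected graphs too. Together with Theorem 2 and $\beta_c\le\delta/\lambda$, we obtain, uniformly over all graphs,

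$$
\beta_c=\lambda^{-\max\{1,\ \sigma^2/(2\delta)\}+o(1)}. \tag{11}
$$

For weak noise, a mild degree condition determines the constant.

**Proposition 2 (Weak noise).** *Fix $\delta,\sigma$ with $\theta>1$. If $\lambda\to\infty$ and $d_{\max}:=\max_i\sum_ja_{ij}=O(\lambda)$, then $\beta_c\sim(\delta-\sigma^2/2)/\lambda$.*

*Proof.* The lower bound is Theorem 1(a) with $p=1$. For the upper bound, use the notation above with $1/2<p<1$. The drift of $p^{-1}\log V$ is $\beta\mathcal I+(p-\theta)/2-pQ/2$.

By (10), $Q\le\lambda^{-1/p}\mathcal I$. The inequality $p\,y_jy_i^{p-1}\ge y_j^p-(1-p)y_i^p$ gives $\mathcal I\ge\lambda-(1-p)d_{\max}$. For $\beta>\lambda^{-1/p}$, it follows that

$$
\Lambda\ge(\beta-\lambda^{-1/p})\big(\lambda-(1-p)d_{\max}\big)+(p-\theta)/2 .
$$

Fix $\beta\lambda>(\theta-1)/2$. The right side is positive for $p$ close to $1$ and $\lambda$ large. ∎

## IV. Graphon Thresholds Under Strong Noise

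In this section $\delta$ and $\sigma$ are fixed, with $\theta<1$. Positive constants $c,C$ may depend on fixed parameters, but not on $N$. We put

$$
\kappa=\frac{2\lambda\beta^\theta}{\Gamma(1+\theta)},\qquad\text{so that}\qquad\lambda\beta^\theta\,\mathbb EY_T\sim\kappa\omega T \tag{12}
$$

by Lemma 4.

### A. Dense Graphs

**Theorem 3 (Dense graphs).** *Let $\theta<1$. For any sequence of undirected graphs with $N\to\infty$ and $\liminf\lambda_1(A)/N>0$,*

$$
\beta_c\sim\sigma^2\left[\frac{\Gamma(1+\theta)}{\lambda_1(A)\log\log N}\right]^{1/\theta}.
$$

*If the graphs converge to a nonzero graphon $W$, one may replace $\lambda_1(A)$ by $N\lambda_1(T_W)$.*

The proof follows waves of rare local outbreaks. Successive waves are a time $\ell/\omega$ apart, and each is spread over a time of order $\sqrt\ell$. Simultaneous outbreaks feed the same nodes and merge, so a wave has room for about $\sqrt\ell$ separate outbreaks. Their weights have heavy tails, and the typical average of $\sqrt\ell$ of them is of order $\log\sqrt\ell$. This leads to the critical relation $\kappa\log\sqrt\ell=1$.

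To measure an outbreak, define the *response* to an input $m:[0,\infty)\to[0,\infty)$ and its weight by

$$
R_m(t)=\int_0^tm(s)e^{X(t)-X(s)}ds,\qquad\Phi(m)=\sup_t\mathbb ER_m(t)^\theta,
$$

where $X$ is an independent copy of $X_1$. The expectation is nondecreasing in $t$, and constant after the support of $m$. The functional $\Phi$ is monotone, countably subadditive, shift invariant and homogeneous of degree $\theta$. Moreover, $Y_T=\Phi(e^{X_0}\mathbb 1_{[0,T]})$.

For $m$ supported in a unit interval, $\Phi(m)$ is comparable to $(\int m)^\theta$. With $J$ ranging over the intervals $[k,k+1)$, we deduce

$$
c\max_J\Big(\int_Jm\Big)^\theta\le\Phi(m)\le C\sum_J\Big(\int_Jm\Big)^\theta. \tag{13}
$$

In particular, $Y_\infty:=\Phi(e^{X_0})$ has finite moments of all orders $0<q<1$.

*Proof of Theorem 3: stability.* Let $\kappa\log\ell=2(1-a)$ with $0<a<1$ fixed, so that $N\beta^\theta=O(1/\log\ell)$. We show that $\Lambda\le0$ for large $N$.

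**Step 1: the size of a wave.** Fix $\varepsilon,q\in(0,1)$, to be chosen later. Let $u$ be the Perron vector of $A+\varepsilon\mathbf 1\mathbf 1^T$ with $\sum_iu_i=N$. Its eigenvalue satisfies $\lambda'\le\lambda+\varepsilon N$. The identity $(Au)_j+\varepsilon N=\lambda'u_j$ gives $c\le u_j\le C$.

For a vector $f=(f_j)$ of nonnegative functions, set

$$
\Psi(f)=\sum_iu_i\Phi\big(\beta(Af)_i\big)+\varepsilon N\,\Phi\Big(\beta\sum_jf_j\Big).
$$

Subadditivity and monotonicity give, respectively,

$$
\Psi(f)\le\lambda'\beta^\theta\sum_ju_j\Phi(f_j),\qquad\Psi(f)\le2N\beta^\theta\,\Phi\Big(\sum_jf_j\Big). \tag{14}
$$

Let $w=\lceil\sqrt\ell\log\ell\rceil$, and divide time into windows $I=[kw,(k+1)w)$. Define the countably subadditive functional

$$
\mathcal N(f)=\sum_I\Psi(f\mathbb 1_I)^q .
$$

For deterministic $f$, let $g_i$ be the response to $m_i=\beta(Af)_i$ with noise $X_i$. We will prove

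$$
\mathbb E\mathcal N(g)\le(1-a/2)\,\mathcal N(f). \tag{15}
$$

By subadditivity, shift invariance and homogeneity, we may assume that $f$ is supported in $[0,w)$ and $\Psi(f)=1$. Then

$$
\sum_iu_i\Phi(m_i)\le1,\qquad\max_i\Phi(m_i)\le\frac1{\varepsilon N}. \tag{16}
$$

**Step 2: the time of the next wave.** Put $t_0=\ell/\omega$ and $S_k=\int_k^{k+1}\sum_ig_i$. By (13) and (16), $\int_Jm_i\le CN^{-1/\theta}$ for all $i$ and $J$. Sum over the $N$ nodes and the $w$ input intervals. For $0<p\le1$, this gives

$$
\mathbb ES_k^p\le CwN^{1-p/\theta}e^{p(p-\theta)k/2+|p-\theta|w}=Cw\,e^{(p-\theta)(pk-\theta t_0)/2+|p-\theta|w}.
$$

Let $\eta=w/\ell$. Choose $p=\theta+\eta$ if $k<t_0$, and $p=\theta-\eta$ otherwise. Since $\eta t_0=w/\omega$, there is a constant $M$, depending only on $\theta$, such that

$$
\mathbb ES_k^p\le Cw\,e^{-\theta\eta|k-t_0|/8}\qquad\text{for }|k-t_0|\ge Mw .
$$

We have $\eta w\ge\log^2\ell$, and $\theta q\le p$ for large $N$. By Jensen's inequality, the sum of $\mathbb ES_k^{\theta q}$ over these $k$ tends to zero. By (13) and (14), these times contribute $o(1)$ to $\mathbb E\mathcal N(g)$.

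The remaining times form an interval $\mathcal J\subset(w,\infty)$ that meets at most $M'=2M+3$ windows.

**Step 3: the three parts of an outbreak.** Define $z$ and $T$ by $z^\theta=1/w$ and $q\omega T=\log w$. Let $\tau_i=\inf\{t\ge w:g_i(t)\ge z\}$. After time $w$, the process $g_i^\theta$ is a martingale of mean $\Phi(m_i)$, so

$$
\mathbb E[g_i(\tau_i)^\theta;\ \tau_i<\infty]\le\Phi(m_i). \tag{17}
$$

Split $g_i\mathbb 1_{\mathcal J}=g_i^-+g_i^0+g_i^+$ into its parts before $\tau_i$, in $[\tau_i,\tau_i+T)$, and afterwards.

*Early part.* After time $w$ we have $dg_i=\frac{1-\theta}2g_i\,dt+g_i\,dB_i$. If $g_i(w)<z$, then $g_i\le z^{1-\theta}g_i^\theta$ up to time $\tau_i$. Optional stopping gives $\mathbb E\int g_i^-\le Cz^{1-\theta}\Phi(m_i)$. By (13), (14), (16) and Hölder's inequality,

$$
\mathbb E\Psi(g^-)\le CN\beta^\theta w^{1-\theta}z^{\theta(1-\theta)}=CN\beta^\theta .
$$

Since $\mathcal N(g^-)\le M'\Psi(g^-)^q$, we get $\mathbb E\mathcal N(g^-)\to0$.

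*Late part.* We have $g_i(\tau_i)^{\theta q}\le w^{1-q}g_i(\tau_i)^\theta$. The strong Markov property and (17) yield

$$
\mathbb E\Phi(g_i^+)^q\le w^{1-q}\Phi(m_i)\,e^{-\omega q(1-q)T}\,\mathbb EY_\infty^q=C\Phi(m_i).
$$

Thus $\mathbb E\mathcal N(g^+)\le C(N\beta^\theta)^q\to0$.

*Central part.* The interval $[\tau_i,\tau_i+T)$ meets at most two windows. By (6), $\mathbb EY_s+\mathbb EY_{T-s}\le(1+o(1))\mathbb EY_T$ uniformly in $s\in[0,T]$. Now (12), (14), (16) and (17) give

$$
\mathbb E\sum_I\Psi(g^0\mathbb 1_I)\le(1+o(1))\frac{\lambda'}\lambda\kappa\omega T=\frac{\lambda'}{\lambda}\,\frac{1-a}q+o(1).
$$

By Hölder's and Jensen's inequalities, $\mathbb E\mathcal N(g^0)$ is at most $(M')^{1-q}$ times the $q$th power of this bound. Taking $q$ close to $1$ and $\varepsilon$ small proves (15).

**Step 4: iteration.** In the decoupled version of $Z(t)\mathbf 1$, let $f^{(n)}(t)$ be the contribution of walks of length $n$. Then $f^{(n+1)}$ is the response to $\beta Af^{(n)}$ with independent noise, and $\mathbb E\mathcal N(f^{(0)})<\infty$ by (13). Hence (15) gives $\sum_n\mathbb E\mathcal N(f^{(n)})<\infty$.

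By (13), $(\int\|f\|)^{\theta q}\le C_N\mathcal N(f)$ for a finite constant $C_N$. Lemma 2 now shows that $\int_0^\infty\|Z(t)\|dt$ has a finite moment of order $\theta q$. Therefore $\Lambda\le0$. ∎

*Proof of Theorem 3: instability.* Let $\kappa\log\ell=2(1+a)$ with $a>0$ fixed. We show that $\Lambda>0$ for large $N$.

**Step 1: a flat eigenvector.** Fix a small $\varepsilon_0>0$, and take an induced subgraph $H$ that maximizes $\lambda_1(H)-\varepsilon_0|H|$. Then $\lambda_1(H)\ge\lambda-\varepsilon_0N$. A unit Perron vector $v$ of $H$ satisfies $v_j\le\sqrt N/\lambda_1(H)$.

Deleting $j$ lowers $\lambda_1(H)$ by at least $\varepsilon_0$, by maximality. The Rayleigh quotient shows that it lowers $\lambda_1(H)$ by at most $2\lambda_1(H)v_j^2$. All entries of $v$ are thus comparable.

We replace $G$ by $H$ and decrease $a$. We may then assume that $Av=\lambda v$ with $1\le v_j\le C$.

**Step 2: generations of sources.** Fix a small $\varepsilon>0$. Let $K$ be the centered Gaussian density of variance $\theta^2/\omega^3$. For large $M$, convolution with $K$ on $[0,M]$ has a continuous, strictly positive eigenfunction $\varphi$ with eigenvalue at least $1-\varepsilon$. Put

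$$
\omega T=(\tfrac12-3\varepsilon)\log\ell,\qquad n=\ell^{1/2-\varepsilon},\qquad s_r=\frac{(r-1)\ell}\omega,\qquad z_{r,j}^\theta=\frac{(1+\varepsilon)^{r-1}}{Nv_j}.
$$

Fill the window $I_r=[s_r,s_r+M\sqrt\ell]$ with *slots* of length $\log^3\ell$, separated by gaps of length $\log^2\ell$. The *position* of $t\in I_r$ is $(t-s_r)/\sqrt\ell$. Write $t_r=s_r+M\sqrt\ell+T$ and $y(t)=Z(t)\mathbf 1$.

A *source* of generation $r$ is a node $j$ together with a time $\tau_j$, of position $x_j$, in a slot of $I_r$. The construction will guarantee that $y_j(\tau_j)\ge z_{r,j}$. We also require

$$
Y^{(j)}:=\Phi\big(e^{X_j(\tau_j+\cdot)-X_j(\tau_j)}\mathbb 1_{[0,T]}\big)\in[1,\ell^{1/2-2\varepsilon}]. \tag{18}
$$

By Lemma 4, restricting $Y_T$ to this interval changes its mean by a factor $1-o(1)$.

Generation $r$ is *good* if we have constructed:

- a set $D_r$ of at most $N^{2/3}$ nodes, determined by the noise up to time $s_r$;
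- sources at distinct nodes of $D_r$ and in distinct slots, with $n\le\sum_j\varphi(x_j)Y^{(j)}\le2n$.

The sources must be determined by the noise up to time $s_r$ and by the noise at $D_r$ up to time $t_r$. Given this information, the increments after $s_r$ at nodes outside $D_r$ keep their original law.

For $r=1$, assign a different node to the left endpoint of each slot, and let $D_1$ be the set of these nodes. We have $y_j\ge e^{X_j}$, and the number of slots is much larger than $n$. With probability tending to one, a subfamily forms a good generation.

**Step 3: arrivals in the next window.** Condition on a good generation $r$. For a source $j$ and a neighbor $k\notin D_r$, let $U_{jk}$ be the response, with noise $X_k$, to

$$
m_j(t)=\beta z_{r,j}e^{X_j(t)-X_j(\tau_j)}\mathbb 1_{[\tau_j,\tau_j+T]}(t).
$$

Then $y_k\ge U_k:=\max_jU_{jk}$. Set

$$
p_{jk}=\frac{\Phi(m_j)}{z_{r+1,k}^\theta}=\frac{\beta^\theta Y^{(j)}v_k}{(1+\varepsilon)v_j}=N^{-1}\ell^{O(1)} .
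$$

Let $\tau_{jk}$ be the first time after $\tau_j+T$ at which $U_{jk}\ge z_{r+1,k}$. Let $\tilde{\mathbb P}$ be the law weighted by $U_{jk}^\theta/\Phi(m_j)$, which is a martingale after $\tau_j+T$. For each slot $S$ of $I_{r+1}$,

$$
\mathbb P(\tau_{jk}\in S)=p_{jk}\,\tilde{\mathbb P}(\tau_{jk}\in S).
$$

The variable $\xi=U_{jk}(\tau_j+T)^\theta/\Phi(m_j)$ satisfies $\tilde{\mathbb P}(\xi<e^{-T})\le e^{-T}$. By (13), it also satisfies $\mathbb E\xi^{1/\theta}\le CTe^T$. Hence $|\log\xi|\le CT$ with $\tilde{\mathbb P}$-probability tending to one.

Under $\tilde{\mathbb P}$, the process $\theta\log U_{jk}$ then evolves as a Brownian motion with drift $\omega$ and variance $\theta^2$. It must travel a distance $d=\ell+O(\log\ell)$. The passage time has density $d(2\pi\theta^2t^3)^{-1/2}e^{-(d-\omega t)^2/(2\theta^2t)}$. Identifying a slot with its set of positions, we obtain, uniformly,

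$$
\mathbb P(\tau_{jk}\in S)\ge(1-o(1))\,p_{jk}\int_SK(x-x_j)\,dx. \tag{19}
$$

Define

$$
D_{r+1}=\{k\notin D_r:\ U_k(s_{r+1})^\theta\ge N^{-1/2}z_{r+1,k}^\theta\}.
$$

Its expected size is at most $N^{1/2}\ell^{C}$, so it exceeds $N^{2/3}$ with probability at most $N^{-1/7}$. We say that $k\in D_{r+1}$ *arrives in $S$* if the first time after $t_r$ at which $U_k\ge z_{r+1,k}$ lies in $S$. Two corrections are needed to pass from (19) to arrivals.

First, $k$ might lie outside $D_{r+1}$. Then $\theta X_k$ must rise by $\ell/2$ within $I_{r+1}$, which has probability at most $e^{-c\ell^{3/2}}$.

Second, two responses $U_{jk}$ and $U_{j'k}$ might both reach $z_{r+1,k}$ after $t_r$. Their ratio is constant after $t_r$, so the smaller one must reach this level. The probability is at most

$$
z_{r+1,k}^{-\theta}\,\mathbb E\big(U_{jk}(t_r)U_{j'k}(t_r)\big)^{\theta/2}\le e^{-\theta^2(\log^2\ell-T)/8}\sqrt{p_{jk}p_{j'k}} .
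$$

For this inequality, factor out the independent increment of $X_k$ between the two input intervals, and apply Cauchy–Schwarz to the rest.

Summed over all nodes and sources, both corrections are $o(1)$.

**Step 4: the next generation is good.** Since $Av=\lambda v$ and $|D_r|=o(N)$, the expected number of arrivals in $S$ is at least $(1-o(1))\mu_S-e_S$. Here $\sum_Se_S=o(1)$ and

$$
\mu_S=\frac{\lambda\beta^\theta}{1+\varepsilon}\sum_jY^{(j)}\int_SK(x-x_j)\,dx\le\frac{Cn\log^3\ell}{\sqrt\ell}=o(1).
$$

Nodes arrive independently, so $S$ is occupied with probability at least $(1-o(1))\mu_S-e_S$.

In each occupied slot, select the arriving node of smallest index, with its arrival time. Keep it as a source if (18) holds. By the strong Markov property, the variables in (18) are, given all arrivals, independent copies of $Y_T$.

Let $\Sigma$ be the sum of the retained variables, each multiplied by the minimum of $\varphi$ over its slot. The choice of $\varphi$ and (12) give

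$$
\mathbb E\Sigma\ge(1-o(1))\frac{1-\varepsilon}{1+\varepsilon}\,\kappa\omega T\,n\ge(1+a/2)\,n
$$

for small $\varepsilon$, because $\kappa\omega T=(1+a)(1-6\varepsilon)$.

Occupation indicators of independently placed balls are negatively associated [27]. The Laplace transform of $\Sigma$ is therefore at most the product of those of its terms. Each term is at most $C\ell^{1/2-2\varepsilon}$, so Chernoff's bound gives $\mathbb P(\Sigma<n)\le e^{-c\ell^\varepsilon}$. After discarding surplus sources, generation $r+1$ is good with probability at least $1-e^{-c\ell^\varepsilon}-N^{-1/7}$.

**Step 5: conclusion.** With probability tending to one, generation $r=\lceil\ell^3\rceil$ is good and no $X_j$ oscillates by more than $\ell$ on $I_r$. At the right endpoint $t=O(\ell^4)$ of $I_r$, we then have $\log\|Z(t)\|\ge c\ell^3$. Lemma 1(c) gives $\Lambda>0$. ∎

**Remark 2 (Scaling of the infection rate).** The scaling used in [1] is $\beta=\bar\beta/N$ with $\delta$ fixed. Consider connected undirected graphs converging to a nonzero graphon $W$. If $\sigma^2<2\delta$, Proposition 2 places the limiting threshold at $\bar\beta\lambda_1(T_W)=\delta-\sigma^2/2$. If $\sigma^2>2\delta$, then for every $\bar\beta>0$ the noise index is positive for all large $N$.

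### B. Sparse Samples

On sparser graphs, simultaneous outbreaks can have disjoint neighborhoods. The threshold is then governed by a delay equation. For $0<\gamma<1$, let

$$
F_\rho(x)=1+\sum_{k\ge1}\frac{(-\rho)^k(x-k\gamma)_+^k}{k!}.
$$

Thus $F_\rho=1$ on $(-\infty,\gamma]$, and $F_\rho'(x)=-\rho F_\rho(x-\gamma)$ for $x>\gamma$.

Let $\rho_\gamma$ be the least $\rho>0$ for which $F_\rho$ vanishes somewhere on $[0,1]$. It exists because $F_\rho(x)=1-\rho(x-\gamma)$ on $[\gamma,2\gamma]$. The function $F_{\rho_\gamma}$ is nonnegative on $[0,1]$ and has negative derivative at its first zero, so this zero is $1$. Hence $\rho_\gamma$ is the smallest positive root of the polynomial $\rho\mapsto F_\rho(1)$. For instance, $\rho_\gamma=1/(1-\gamma)$ when $\gamma\ge1/2$, and $\rho_{1/3}=6-3\sqrt2$.

**Theorem 4 (Sparse samples).** *Let $\theta<1$ and $0<\gamma<1$. Let $G$ be sampled with exponent $\gamma$ from a piecewise Lipschitz graphon $W$ with $\inf W>0$. Then, in probability as $N\to\infty$,*

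$$
\beta_c\sim\sigma^2\left[\frac{\Gamma(1+\theta)\,\rho_\gamma}{2\,\lambda_1(T_W)\,N^\gamma\log N}\right]^{1/\theta}.
$$

*Proof.* The matrix $\mathbb EA$ has a Perron vector with $1\le v_j\le C$ and eigenvalue $\bar\lambda\sim N^\gamma\lambda_1(T_W)$. By Bernstein's inequality, with probability tending to one,

$$
(Av)_j=(1+o(1))\bar\lambda v_j\quad\text{uniformly in }j. \tag{20}
$$

In particular $\lambda\sim\bar\lambda$, and we use $\bar\lambda$ in (12). Fix $\rho>0$ and choose $\beta$ so that $\kappa\ell=\rho$. Then $\beta^\theta=N^{-\gamma+o(1)}$.

Define the *height* of a value $y>0$ by $h(y)=1+\theta\ell^{-1}\log y$. We use time steps $\Delta=\varepsilon\ell/\omega$ and a function

$$
V(y)=\sum_jv_jy_j^\theta f(h_j),\qquad h_j=h(y_j),
$$

with $f$ chosen below. Under the weight $e^{\theta X_j}$, an isolated node gains height $\varepsilon+o(1)$ in one step. Multiplication by $\beta$ lowers the height by $\gamma+o(1)$. By (12),

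$$
\bar\lambda\beta^\theta\,\mathbb EO_1(\Delta)^\theta\to\rho\varepsilon. \tag{21}
$$

The constants in the terms $O(\varepsilon^2)$ below do not depend on $\varepsilon$.

**Stability for $\rho<\rho_\gamma$.** Fix a graph satisfying (20). Choose $\zeta>0$ with $\rho'=\rho e^{\zeta\gamma}<\rho_\gamma$, and $b>0$ with $F_{\rho'}>0$ on $[0,1+3b]$. Let $f(h)=e^{-\zeta h}F_{\rho'}(h+b)$ on $[-2,1+2b]$, extended continuously by constants.

This function is Lipschitz, nonincreasing and bounded away from zero. Almost everywhere on $[-1,1+2b]$, it satisfies

$$
f'(h)=-\zeta f(h)-\rho\,\mathbb 1_{h\ge\gamma-b}f(h-\gamma).
$$

For $h\in[-1,1+b]$ and $\varepsilon<b$, integration gives

$$
f(h+\varepsilon)+\rho\varepsilon\,\mathbb 1_{h\ge\gamma-b}f(h-\gamma)\le(1-\zeta\varepsilon)f(h)+O(\varepsilon^2). \tag{22}
$$

The function $V$ is subadditive, because $y^{\theta-1}f(h(y))$ is nonincreasing. Suppose $V(y)\le N^{b/2}$, so that all $h_j\le1+b$. We split $Z(\Delta)y$ according to the starting node $j$ and the number of jumps, and bound the contributions to $\mathbb EV(Z(\Delta)y)$.

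1. *No jump.* The contribution of $j$ is $v_jy_j^\theta(f(h_j+\varepsilon)+o(1))$. Nodes with $h_j<-1$ contribute $O(1/N)$ in total.

2. *One jump, with $h_j\ge\gamma-b$.* On $\{O_1(\Delta)\ge1\}$, the new height is at least $h_j-\gamma-o(1)$. The complementary event contributes at most $1$ to $\mathbb EO_1(\Delta)^\theta$. By (20) and (21), the contribution is at most $v_jy_j^\theta(\rho\varepsilon f(h_j-\gamma)+o(1))$.

3. *Two or more jumps, with $h_j\ge\gamma-b$.* Apply Lemma 2 and (4) with $p=\theta$ and $\mu=1/\Delta$. The contribution is at most $Cv_jy_j^\theta\sum_{n\ge2}(C\bar\lambda\beta^\theta\Delta)^n=O(\varepsilon^2)v_jy_j^\theta$.

4. *One or more jumps, with $h_j<\gamma-b$.* Let $r$ be the vector formed by all these terms. Since $\beta\bar\lambda\Delta\to0$, a first moment bound gives
$$
\mathbb E\sum_iv_ir_i\le C\beta\bar\lambda\Delta\,e^{\Delta/2}N^{(\gamma-b-1)(1-\theta)/\theta}\,V(y).
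$$
By Hölder's inequality, $V(r)\le CN^{1-\theta}(\sum_iv_ir_i)^\theta$. Hence $\mathbb EV(r)\le N^{-b(1-\theta)+\varepsilon/\theta+o(1)}V(y)^\theta$.

Since $f$ is nonincreasing, multiplying a vector by $e^{\varepsilon^2}$ multiplies $V$ by at most $e^{\theta\varepsilon^2}$. For small fixed $\varepsilon$ and large $N$, the four bounds and (22) give

$$
\mathbb EV\big(e^{\varepsilon^2}Z(\Delta)y\big)\le V(y)+N^{-c}.
$$

Consider $V_k=V(e^{k\varepsilon^2}N^{-1/\theta}Z(k\Delta)\mathbf 1)$, which has $V_0\le C$. Optional stopping shows that $V_k\le N^{b/2}$ for all $k\le\lceil\ell^2\rceil$, with probability tending to one. At $t=\lceil\ell^2\rceil\Delta=O(\ell^3)$, this implies $\log\|Z(t)\|\le-c\ell^2$. Lemma 1(b) gives $\Lambda<0$.

**Instability for $\rho>\rho_\gamma$.** Write $F=F_{\rho_\gamma}$. For small $b,\zeta>0$, set

$$
f(h)=e^{\zeta h}\big(F(h-b)-F(1-2b)\big)\quad\text{for }h\le1-b,
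$$

and $f(h)=0$ for $h>1-b$. Almost everywhere below $1-b$,

$$
f'(h)=\zeta f(h)-\rho_\gamma e^{\zeta h}F(h-b-\gamma)\mathbb 1_{h>\gamma+b}.
$$

In this range $F(h-b-\gamma)\ge F(1-\gamma)>0$, while $F(1-2b)\to0$ as $b\to0$. We can thus fix $b$ and $\zeta$ so that $\rho f(h-\gamma)-\rho_\gamma e^{\zeta h}F(h-b-\gamma)$ has a positive lower bound on $[0,1-b]$.

Integrate $f'$, treating $h\ge\gamma+b/2$ and $h<\gamma+b/2$ separately. There is $c_1>0$ such that, for small $\varepsilon$ and all $h\in[0,1-b]$,

$$
f(h+\varepsilon)+\rho\varepsilon\,\mathbb 1_{h\ge\gamma+b/2}f(h-\gamma)\ge f(h)+c_1\varepsilon. \tag{23}
$$

We reveal the graph gradually. After $k$ steps we maintain a set of nodes, called *particles*, with values $\hat y_j\le e^{-k\varepsilon^2}(Z(k\Delta)\mathbf 1)_j$. Their heights must be *admissible*, meaning $h_j\ge0$ and $f(h_j)\ge\varepsilon^2$. We also require $1\le V(\hat y)\le2$. Initially we take a suitable number, of order $N^{1-\gamma}$, of particles of height $\gamma$.

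A particle is *active* if $h_j\ge\gamma+b/2$. There are at most $CN^{1-\gamma-b/2}$ active particles at each step. When $j$ first becomes active, we reveal its edges to the nodes that have never been particles and have never been reserved. The neighbors found are reserved for $j$ and form a set $\mathcal C_j$.

These pairs have not been examined before. During $\lceil\ell^3\rceil$ steps, only $o(N)$ nodes are used. By induction and Bernstein's inequality, with probability tending to one all these sets satisfy

$$
\sum_{i\in\mathcal C_j}v_i=(1+o(1))\bar\lambda v_j .
$$

To describe one step, shift time to $[0,\Delta]$ and put $\Delta'=\Delta-\sqrt\ell$. Each particle $j$ is treated as follows.

- If $X_j(\Delta)>X_j(\Delta')$, it receives the value $\hat y_je^{X_j(\Delta)-\varepsilon^2}$. It is kept if its new height is admissible.
- Otherwise it is removed. If it was active, each $i\in\mathcal C_j$ with $1\le O_{ji}^\theta\le N^{2\varepsilon}$ becomes a particle of value $\beta\hat y_je^{-\varepsilon^2}O_{ji}$, where
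$$
O_{ji}=\int_0^{\Delta'}e^{X_j(s)+X_i(\Delta)-X_i(s)}ds .
$$

Each reserved set produces particles at most once. These particles have heights between $h_j-\gamma-o(1)$ and $h_j-\gamma+2\varepsilon+o(1)$, which are admissible.

The first case has probability tending to one under the weight $e^{\theta X_j(\Delta)}$. Its expected contribution to the new value of $V$ is at least

$$
v_j\hat y_j^\theta\big(f(h_j+\varepsilon)-O(\varepsilon^2)-o(1)\big).
$$

The second case has unweighted probability tending to one, and is independent of the $O_{ji}$. We have $\mathbb EO_{ji}^\theta=\mathbb EY_{\Delta'}$, and $O_{ji}$ is bounded by a copy of $O_1(\Delta)$. By Lemma 4, the truncation is negligible. For an active particle, the expected contribution of this case is at least

$$
v_j\hat y_j^\theta\big(\rho\varepsilon f(h_j-\gamma)-O(\varepsilon^2)-o(1)\big).
$$

By (23), the new value of $V$ has mean at least $1+c\varepsilon$ for small $\varepsilon$. The contributions of different particles are independent. For $\varepsilon<b/4$, each is at most $N^{-b/2}$. By Chebyshev's inequality, $V\ge1$ after the step with probability $1-O(N^{-b/2})$. We then discard particles to restore $V\le2$.

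The construction therefore lasts $\lceil\ell^3\rceil$ steps with probability tending to one. At the corresponding time $t=O(\ell^4)$, it gives $\log\|Z(t)\|\ge c\ell^3$. With probability tending to one, the sampled graph gives this event conditional probability at least $1/2$. Lemma 1(c) yields $\Lambda>0$. ∎

## V. Example

Consider the five-block graphon of [1], which is bounded below by $0.1$ and has $\lambda_1(T_W)\approx0.5275$. Take $\delta=1$. The table evaluates the leading term of $\beta_c$ given by the deterministic threshold, Proposition 2, and Theorems 3 and 4.

| Noise | Dense sample ($\gamma=1$) | Sparse sample ($\gamma=1/2$) |
|---|---|---|
| $\sigma^2=0$ | $1.90/N$ | $1.90/\sqrt N$ |
| $\sigma^2=1$ ($\theta=2$) | $0.948/N$ | $0.948/\sqrt N$ |
| $\sigma^2=4$ ($\theta=1/2$) | $11.3/(N\log\log N)^2$ | $11.3/(N\log^2N)$ |

The weaker noise halves the threshold, while the stronger noise changes its power of $N$. These are asymptotic values. Since $\log\log N$ grows very slowly, they need not be accurate at moderate sizes. Theorems 1(a) and 2 hold for every $N$.

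## VI. Conclusion

We have studied the nonlinear SIS model with independent multiplicative noise at the nodes. The largest adjacency eigenvalue still determines the threshold of every strongly connected network up to constant or logarithmic factors, but it enters with the exponent in (11). Theorem 1 gives the best stability condition that this eigenvalue can provide over directed networks. For dense undirected graphs and for the sparse samples of Theorem 4, the threshold is determined to first order whenever $\sigma^2\ne2\delta$.

We have not identified the constant at $\sigma^2=2\delta$, the transition between Theorems 3 and 4, or the size of the noise index above the threshold. It would also be useful to treat correlated noises, and finite subpopulations, in which very small infected fractions can disappear.

## References

[1] R. Vizuete, P. Frasca, and F. Garin, "Graphon-based sensitivity analysis of SIS epidemics," *IEEE Control Syst. Lett.*, vol. 4, 2020. arXiv:1912.10330.

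[2] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, 1976.

[3] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[4] M. Avella-Medina, F. Parise, M. T. Schaub, and S. Segarra, "Centrality measures for graphons: Accounting for uncertainty in networks," *IEEE Trans. Netw. Sci. Eng.*, vol. 7, 2020.

[5] J.-F. Delmas, P. Frasca, F. Garin, V. C. Tran, A. Velleret, and P.-A. Zitt, "Individual based SIS models on (not so) dense large random networks," *ALEA*, vol. 21, 2024.

[6] P. E. Paré, C. L. Beck, and A. Nedić, "Epidemic processes over time-varying networks," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[7] A. Gray, D. Greenhalgh, L. Hu, X. Mao, and J. Pan, "A stochastic differential equation SIS epidemic model," *SIAM J. Appl. Math.*, vol. 71, 2011.

[8] S. Bonaccorsi and S. Ottaviano, "Epidemics on networks with heterogeneous population and stochastic infection rates," *Math. Biosci.*, vol. 279, 2016.

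[9] S. N. Evans, P. L. Ralph, S. J. Schreiber, and A. Sen, "Stochastic population growth in spatially heterogeneous environments," *J. Math. Biol.*, vol. 66, 2013.

[10] A. Hening, D. H. Nguyen, and G. Yin, "Stochastic population growth in spatially heterogeneous environments: The density-dependent case," *J. Math. Biol.*, vol. 76, 2018.

[11] M. Benaïm, C. Lobry, T. Sari, and E. Strickler, "When can a population spreading across sink habitats persist?" arXiv:2311.04706.

[12] R. A. Carmona and S. A. Molchanov, "Parabolic Anderson problem and intermittency," *Mem. Amer. Math. Soc.*, vol. 108, 1994.

[13] M. Cranston, T. S. Mountford, and T. Shiga, "Lyapunov exponents for the parabolic Anderson model," *Acta Math. Univ. Comenian.*, vol. 71, 2002.

[14] B. Derrida and H. Spohn, "Polymers on disordered trees, spin glasses, and traveling waves," *J. Stat. Phys.*, vol. 51, 1988.

[15] J.-P. Bouchaud and M. Mézard, "Wealth condensation in a simple model of economy," *Physica A*, vol. 282, 2000.

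[16] T. Gueudré, A. Dobrinevski, and J.-P. Bouchaud, "Explore or exploit? A generic model and an exactly solvable case," *Phys. Rev. Lett.*, vol. 112, 2014.

[17] M. Bernard, J.-P. Bouchaud, and P. Le Doussal, "A mean-field theory for heterogeneous random growth with redistribution," arXiv:2503.23189.

[18] F. Comets and V. Vargas, "Majorizing multiplicative cascades for directed polymers in random media," *ALEA*, vol. 2, 2006.

[19] N. O'Connell and M. Yor, "Brownian analogues of Burke's theorem," *Stochastic Process. Appl.*, vol. 96, 2001.

[20] C. Janjigian, "Large deviations of the free energy in the O'Connell–Yor polymer," *J. Stat. Phys.*, vol. 160, 2015.

[21] É. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, vol. 56, 1997.

[22] É. Brunet, B. Derrida, A. H. Mueller, and S. Munier, "Effect of selection on ancestry: An exactly soluble case and its phenomenological generalization," *Phys. Rev. E*, vol. 76, 2007.

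[23] J.-P. Kahane, "Sur le chaos multiplicatif," *Ann. Sci. Math. Québec*, vol. 9, 1985.

[24] T. Seppäläinen and B. Valkó, "Bounds for scaling exponents for a 1+1 dimensional directed polymer in a Brownian environment," *ALEA*, vol. 7, 2010.

[25] E. Emrah, C. Janjigian, and T. Seppäläinen, "Right-tail moderate deviations in the exponential last-passage percolation," arXiv:2004.04285.

[26] D. Dufresne, "The distribution of a perpetuity, with applications to risk theory and pension funding," *Scand. Actuar. J.*, 1990.

[27] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures Algorithms*, vol. 13, 1998.
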